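# Two-Sample Testing from the Interior of a Generative Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic interpolant between two equal distributions is symmetric under $t\mapsto1-t$, and its velocity vanishes at the midpoint. Several recent tests and training objectives rely on the converse. We determine when the converse holds, how stable it is, and how many samples it costs. It fails in general, even for smooth densities with all moments finite, and we find the exact tail condition that restores it. For bounded data, a reflection defect $\varepsilon$ at time $t$ determines the endpoints to resolution $t\log(1/t)/\log(1/\varepsilon)$, which is sharp up to universal constants. Our main theorem expresses the minimax separation rate over Sobolev classes as a logarithmic integral of the distribution of observation times. Uniform times give $n^{-2s/(4s+d+2)}$, logit-normal times give a rate slower than every power of $n$, and midpoint tests have rate $(\log n)^{-s}$. No law of the latent noise improves these rates.

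**Keywords:** two-sample testing, stochastic interpolants, zero-flow criterion, minimax separation rates, quasi-analyticity

## 1 Introduction

A chemist can identify a solution containing a trace of a second one far more easily than either half of an even blend. A stochastic interpolant blends two distributions in every proportion, by moving a point $x_0\sim\rho_0$ to an independent point $x_1\sim\rho_1$ (Albergo et al., 2025). Recent work reads this path to test $\mathcal H_0\colon\rho_0=\rho_1$. Under the null, the marginals at times $t$ and $1-t$ agree, and the velocity field vanishes at $t=1/2$.

Midpoint methods use the second fact, known as the zero-flow criterion, to train generators and to test (Shlenskii et al., 2026; Wang et al., 2026). English, Fukumizu and Suzuki (2026), EFS below, use the first fact and attain the classical rate $n^{-2s/(4s+d)}$. Their analysis takes times within $O(n^{-2/(4s+d)})$ of the endpoints, where the second sample is only a trace. They identify the null only in this limit. They also observe that no separation rate is known for midpoint tests, and suggest that a designed latent noise might help those tests. This leaves open what the interior of the path reveals about its endpoints.

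We answer this question. Suppose that $n$ independent pairs are each observed at one random time, and let $F(t)$ be the probability that this time is within $t$ of an endpoint. Under a mild regularity condition on $F$, the minimax separation rate is $h_n^s$, where $h_n$ solves

$$h\int_h^\infty\frac{\log\big(1+n\,h^{2s+d/2}F(t)\big)}{t^2}\,dt=1 .$$

**Contributions:**

**(i)** We give the exact tail condition under which one pair of mirrored frames, or the midpoint velocity, identifies the null (Theorem 3.1).

**(ii)** We find the sharp, dimension-free modulus of stability of these criteria (Theorem 3.2).

**(iii)** We prove the rate formula above (Theorem 4.1). The lower bound covers every latent noise, and the upper bound comes from a test with finite-sample level. It follows that the endpoint scaling of EFS is necessary in this experiment (Corollary 4.2).

**(iv)** We find the minimax rates for a single pair of mirrored times and for learned midpoint tests (Theorems 4.5 and 4.6).

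Related work is discussed in Section 6.

## 2 Preliminaries

### 2.1 Stochastic Interpolants

Let $x_0\sim\rho_0$, $x_1\sim\rho_1$ and $z$ be independent vectors in $\mathbb R^d$, with $\mathbb E|z|<\infty$. We allow $z=0$. For a continuously differentiable $\gamma$ with $\gamma_{1-t}=\gamma_t$, put

$$x_t=(1-t)x_0+tx_1+\gamma_tz .$$

The frames of a symmetric schedule $\alpha_tx_0+\beta_tx_1+\gamma_tz$ with positive coefficients take this form after dividing by $\alpha_t+\beta_t$ and using $\beta_t/(\alpha_t+\beta_t)$ as the time.

Write $\rho_t$ for the law of $x_t$, $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$ for the velocity, and $j_t=\rho_tv_t$ for the current. Exchanging the endpoints shows that $\mathcal H_0$ implies $\rho_t=\rho_{1-t}$ and $v_{1-t}=-v_t$. Since $\dot\gamma_{1/2}=0$, we have $\dot x_{1/2}=x_1-x_0$.

For laws supported in the ball $B_L$, the *reflection defect* is

$$\Delta_t=\|\rho_t-\rho_{1-t}\|_1\quad(t<\tfrac12),\qquad \Delta_{1/2}=L^{-1}\,\mathbb E|v_{1/2}(x_{1/2})| .$$

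The Jensen–Shannon divergence between the mirrored frames lies between $\Delta_t^2/8$ and $\Delta_t/2$. The midpoint kinetic energy lies between $L^2\Delta_{1/2}^2$ and $2L^2\Delta_{1/2}$. Results on the order of $\log(1/\Delta_t)$ therefore apply to both.

### 2.2 Two-Sample Testing along the Path

A *design* is a law of a time $T\in[0,1]$ that is symmetric about $1/2$. Put $\tau=\min\{T,1-T\}$ and $F(t)=\mathbb P(\tau\le t)$. Given $n$ independent copies of the interpolant, a *path test* is a possibly randomised decision based on

$$\big(T_i,\ x^{(i)}_{T_i},\ \dot x^{(i)}_{T_i}+\sigma Z_i\big),\qquad i=1,\dots,n. \tag{1}$$

The times $T_i$ and the standard Gaussian vectors $Z_i$ are drawn independently of everything else.

These are the regression data of flow matching, with a fixed label noise $\sigma\in(0,\infty]$. The value $\sigma=\infty$ means that only positions are seen. Some restriction on the labels is needed, because $(x_t,\dot x_t)$ determines both endpoints when $z=0$. An arbitrarily small $\sigma>0$ suffices, and it leaves the regression function unchanged. Theorem 4.6 also treats exact labels.

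### 2.3 Smoothness Classes and Separation Rates

We use the class of EFS. A pair of densities belongs to $\mathcal C_s=\mathcal C_s(L,M,R)$ if both are supported in $B_L$ and bounded by $M$, and $\|\rho_0-\rho_1\|_{H^s}\le R$. We assume $s>0$ and $M|B_L|>1$, and write $f=\rho_0-\rho_1$ and $\omega=\|f\|_2$.

Fix $\kappa,\delta>0$ with $\kappa+\delta<1$. The minimax separation $\omega_n^*$ is the infimum of those $\epsilon$ for which some level-$\kappa$ path test has type II error at most $\delta$ at every pair in $\mathcal C_s$ with $\omega\ge\epsilon$. The statistician can simulate latent noise, so $z=0$ is the most informative case.

**Notation:** We write $\widehat\rho(\xi)=\int e^{-\mathrm i\xi\cdot x}\rho(dx)$ and $r_t=t/(1-t)$. For $t<1/2$, put $b_t=1-2t$ and

$$D_t(\xi)=\widehat\rho_0(\xi)\widehat\rho_1(r_t\xi)-\widehat\rho_1(\xi)\widehat\rho_0(r_t\xi)=\widehat f(\xi)\widehat\rho_1(r_t\xi)-\widehat\rho_1(\xi)\widehat f(r_t\xi). \tag{2}$$

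At the midpoint, put $b_{1/2}=1$ and

$$D_{1/2}(\xi)=L^{-1}\mathbb E\big[(x_1-x_0)e^{-\mathrm i\xi\cdot(x_0+x_1)}\big]=\mathrm iL^{-1}\big(\widehat\rho_0\nabla\widehat\rho_1-\widehat\rho_1\nabla\widehat\rho_0\big)(\xi).$$

When $z=0$, these are the Fourier transforms of $\rho_t-\rho_{1-t}$ and of $j_{1/2}/L$, evaluated at $\xi/(1-t)$. Latent noise multiplies them by its characteristic function. Constants $c,C$ may change from line to line.

## 3 What Reflection Determines

### 3.1 Identifiability

The zero-flow criterion is false without a further hypothesis. On the line, take

$$\rho_1(x)=\frac{3}{2\pi}\Big(\frac{\sin x}{x}\Big)^4,\qquad\rho_0(x)=(1+\cos8x)\,\rho_1(x).$$

Then $\widehat\rho_1$ vanishes outside $[-4,4]$ and equals $\widehat\rho_0$ inside, so $v_{1/2}=0$.

For a nondecreasing $\Psi\colon[0,\infty)\to[0,\infty)$, let $\mathcal P_\Psi$ contain the laws with finite mean and $\sup_ye^{\Psi(y)}\rho(|x|\ge y)<\infty$.

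**Theorem 3.1 (Exact tail condition).**

(i) *Suppose that $\int_1^\infty\Psi(y)y^{-2}dy=\infty$ and $\rho_0,\rho_1\in\mathcal P_\Psi$, with any latent noise. If $v_{1/2}=0$, or if $\rho_t=\rho_{1-t}$ for one $t\in(0,1/2)$, then $\rho_0=\rho_1$.*

(ii) *Suppose that the integral is finite, and let $t_0,\eta\in(0,1/2)$. There are smooth densities $\rho_0,\rho_1\in\mathcal P_\Psi$, with all moments finite and total variation distance at least $1-\eta$, such that for every latent noise*

$$\rho_t=\rho_{1-t}\quad\text{and}\quad v_{1-t}=-v_t\qquad\text{for all }t\in[t_0,1-t_0].$$

*Proof.* (i) On a small ball around the origin, neither $\widehat\rho_1$ nor the characteristic function of the noise vanishes. There the ratio $q=\widehat\rho_0/\widehat\rho_1$ satisfies $\nabla q=0$ or $q(\xi)=q(r_t\xi)$. In both cases $q=q(0)=1$, so $\widehat f=0$ near the origin.

Beurling's theorem (Koosis, 1988, Chapter VII) states that a finite complex measure $\nu$ on $\mathbb R$ is zero if $\widehat\nu$ vanishes on an interval and $\int_1^\infty y^{-2}\log|\nu|([y,\infty))\,dy=-\infty$. It applies to every one-dimensional projection of $f$, so $f=0$.

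(ii) First let $d=1$. Put $m_j=j^2+\lceil\Psi(2^j+1)\rceil$, and normalise

$$g(x)=c\prod_{j\ge1}\Big(\frac{\sin(e2^{1-j}x)}{e2^{1-j}x}\Big)^{2m_j}$$

to be a density. For $2^{j-1}\le|x|\le2^j$, the $j$th factor is at most $e^{-2m_j}$. Hence $e^{\Psi(|x|+1)}g(x)$ decays faster than every power. The product is the characteristic function of a sum of uniform variables bounded by $\Lambda=\sum_j2m_je2^{1-j}$, which is finite by assumption. Thus $\widehat g$ vanishes outside $[-\Lambda,\Lambda]$.

Let $\chi\ge0$ be smooth and $2\pi$-periodic, with mean one, and supported on a fraction $\eta/2$ of its period. Take $\rho_1=g$ and $\rho_0(x)=g(x)\chi(\lambda x)$. Expanding $\chi$ in a Fourier series gives $\widehat\rho_0=\widehat g$ on $|\xi|<\lambda-\Lambda$. For large $\lambda$, therefore, $\rho_0$ is a density, and its support has $g$-mass at most $\eta$.

Both $\widehat\rho_t(\xi)$ and $\widehat j_t(\xi)$ are sums of products of three factors: $\widehat\rho_0$ or its derivative at $(1-t)\xi$, $\widehat g$ or its derivative at $t\xi$, and a noise factor. For $t\ge t_0$, they vanish unless $|\xi|\le\Lambda/t_0$. If $\lambda>\Lambda+\Lambda/t_0$, they are consequently the same as for the null pair $(g,g)$.

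For $d>1$, multiply both densities by a common smooth density supported in the unit ball of $\mathbb R^{d-1}$. ∎

### 3.2 Sharp Stability

Let $\overline W_1$ be the largest 1-Wasserstein distance between corresponding one-dimensional projections of two laws. All constants in this subsection are universal.

**Theorem 3.2 (Resolution at time $t$).** *There are constants $c,C,C_1$ such that the following holds for all $d\ge1$, $t\in(0,1/2]$ and $0<\varepsilon\le(tb_t)^{C_1}$.*

(i) *If $z$ is standard Gaussian, $\gamma_t\ge0$, and two laws on $B_L$ satisfy $\Delta_t\le\varepsilon$, then*

$$\overline W_1(\rho_0,\rho_1)\le C\bigg(L\,\frac{t\log(1/t)}{\log(1/\varepsilon)}+\frac{\gamma_t}{\sqrt{\log(1/\varepsilon)}}\bigg).$$

(ii) *There are two laws on $B_L$ that satisfy $\Delta_t\le\varepsilon$ for every latent noise, although $\|\rho_0-\rho_1\|_1\ge1/4$ and*

$$\overline W_1(\rho_0,\rho_1)\ge cL\,\frac{t\log(1/t)}{\log(1/\varepsilon)} .$$

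Without latent noise the two bounds match. The factor $t\log(1/t)$ is, within a factor of two, the binary entropy of the blend.

The obstacle in part (i) is that $\widehat\rho_1$ may have real zeros, so we cannot divide by it in (2). We pass these zeros along nearly horizontal complex rays.

**Lemma 3.3 (A ray that avoids the zeros).** *Let $B$ be entire, with $B(0)=1$ and $|B(w)|\le e^{|w|}$, and let $\varrho\ge1$. Every open interval of length $t\le1/2$ contains an angle $\theta$ such that $|B(ue^{\mathrm i\theta})|\ge t^{C\varrho}$ for all $u\in[0,\varrho]$.*

*Proof.* Let $w_k=|w_k|e^{\mathrm i\theta_k}$ be the zeros in $|w|<2\varrho$. Jensen's formula at radius $4\varrho$ shows that there are at most $6\varrho$ of them. Write

$$B(w)=G(w)\prod_k\frac{2\varrho(w-w_k)}{4\varrho^2-\bar w_kw}.$$

In this disc, $G$ has no zeros and $|G|\le e^{2\varrho}$. Also $|G(0)|=\prod_k2\varrho/|w_k|\ge1$. Harnack's inequality for $2\varrho-\log|G|$ gives $|G|\ge e^{-4\varrho}$ on $|w|\le\varrho$.

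At $w=ue^{\mathrm i\theta}$ with $u\le\varrho$, the $k$th factor has modulus at least $\frac23\cdot\frac{|w_k|}{2\varrho}|\sin(\theta-\theta_k)|$. Since $\prod_k|w_k|/(2\varrho)\ge e^{-2\varrho}$,

$$\min_{u\le\varrho}|B(ue^{\mathrm i\theta})|\ge e^{-6\varrho}\prod_k\tfrac23|\sin(\theta-\theta_k)| .$$

The average of $-\log|\sin(\theta-\theta_k)|$ over an interval of length $t$ is at most $1+\log(\pi/t)$. Take logarithms and average over $\theta$. ∎

**Lemma 3.4 (From the defect to the endpoints).** *There is $C_0\ge1$ such that, for laws on $B_L$, $t\in(0,1/2]$ and $\lambda\ge1/L$,*

$$\sup_{|\xi|\le\lambda}|\widehat f(\xi)|\le t^{-C_0(1+tL\lambda)}\,b_t^{-1/2}\sup_{|\xi|\le4\lambda}|D_t(\xi)|^{1/4}.$$

*Proof.* By scaling and projection, assume $L=d=1$. Write $B=\widehat\rho_1$, $D=D_t$, $r=r_t$, $\Lambda=4\lambda$ and $\varepsilon=\sup_{[-\Lambda,\Lambda]}|D|$. The functions are entire, with

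$$|B(w)|\le e^{|\operatorname{Im}w|},\qquad|\widehat f(w)|\le2e^{|\operatorname{Im}w|},\qquad|D(w)|\le2e^{2|\operatorname{Im}w|}.$$

Let $E$ denote a quantity of the form $t^{-C(1+t\lambda)}$. Such a quantity absorbs constants, $\Lambda$ and $e^{t\Lambda}$.

*Step 1: the defect is small near the real axis.* The function $D(w)e^{2\mathrm iw}/2$ is bounded by one in the upper half-plane. Seen from $|w|\le\Lambda$, the interval $[-\Lambda,\Lambda]$ has harmonic measure at least $1/2$. The two-constants theorem, and its counterpart in the lower half-plane, give

$$|D(w)|\le2\sqrt\varepsilon\,e^{2|\operatorname{Im}w|},\qquad|w|\le\Lambda .$$

If $t<1/2$, then $D(0)=0$. By the Schwarz lemma on the unit disc, the bound then also holds with an extra factor $e^2|w|$.

*Step 2: solve along two rays.* Apply Lemma 3.3 with $\varrho=\max\{1,r\Lambda\}$ to the intervals $(0,t)$ and $(-t,0)$. On the two resulting rays, $|B|\ge1/E$ up to radius $r\Lambda$. Let $w$ lie on either ray, with $|w|\le\Lambda$, so that $|\operatorname{Im}w|\le t\Lambda$. For $t<1/2$, telescoping (2) and using $\widehat f(0)=0$ gives

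$$\widehat f(w)=\frac{D(w)}{B(rw)}+B(w)\sum_{k\ge1}\frac{D(r^kw)}{B(r^kw)B(r^{k+1}w)} .$$

Every denominator is evaluated within radius $r\Lambda$, and $\sum_kr^k\le1/b_t$. At the midpoint, $r=1$ and

$$\widehat f(w)=\mathrm iB(w)\int_0^w D/B^2 .$$

In both cases, $|\widehat f(w)|\le E\vartheta$ with $\vartheta=\sqrt\varepsilon/b_t$.

*Step 3: return to the real axis.* We may assume $0<\vartheta\le1$. Consider the sector of radius $\Lambda$ between the rays. On its arc, $|\widehat f|\le E$ and $2\operatorname{Re}w/\Lambda\ge1$. Hence

$$\log|\widehat f(w)|\le\log E+(1-2\operatorname{Re}w/\Lambda)\log\vartheta$$

on the whole boundary. The left side is subharmonic and the right side is harmonic, so the inequality holds inside. For $0\le\xi\le\lambda$, it gives $|\widehat f(\xi)|\le E\vartheta^{1/2}$. Negative $\xi$ follow by conjugation. ∎

All the quantitative lower bounds use one family of laws. Let $g$ be the law of

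$$y_*+e_1\sum_{k=1}^my_k,\qquad y_k\sim\mathrm{Unif}[-\ell_k,\ell_k], \tag{3}$$

where the summands are independent, $y_*$ is symmetric, and $|y_*|+\sum_k\ell_k\le L$. Write $\mathbb E_0$ for expectation under the null pair $(g,g)$, and put $O_t=(x_t,\dot x_t+\sigma Z)$.

**Lemma 3.5 (Blending damps oscillations).** *The following hold for every latent noise.*

(i) *Let $C_\sigma=2(1+L/\sigma)$. For $t\in[0,1]$ and $\xi\cdot e_1\ge\lambda>0$,*

$$\mathbb E_0\big|\mathbb E_0[e^{\mathrm i\xi\cdot x_0}\mid O_t]\big|\le Q(t):=\prod_k\min\Big\{1,\frac{C_\sigma}{\lambda t\ell_k}\Big\}.$$

(ii) *Fix $t\in(0,1/2]$, let every $\ell_k=\ell$, and put $\lambda=4\pi/(r_t\ell)$. For $a\in[0,1]$, take $\rho_1=g$ and $\rho_0=(1+a\sin(\lambda e_1\cdot x))\,g$. Then $\rho_t$ and $\rho_{1-t}$ are each within $t^m$ of the null frame in $L^1$, and $\Delta_t\le4t^m$.*

*Proof.* (i) Let $y_k$ and $y_k'$ be the summands of $x_0$ and $x_1$. Write $\sigma Z\cdot e_1$ as a sum of independent Gaussians $n_k$, of standard deviation $\sigma\ell_k/L$, and a remainder. Then $O_t$ is a function of the independent blocks

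$$O^{(k)}=\big((1-t)y_k+ty_k',\ y_k'-y_k+n_k\big)$$

and of variables independent of all $(y_k,y_k',n_k)$. Conditioning on the blocks and on these variables bounds the left side by $\prod_k\mathbb E|\mathbb E[e^{\mathrm i\xi_1y_k}\mid O^{(k)}]|$.

Shift $(y_k,y_k',n_k)$ by $(\pi/\xi_1)\,(1,-(1-t)/t,\,1/t)$. This preserves $O^{(k)}$ and changes the sign of $e^{\mathrm i\xi_1y_k}$. The $k$th factor is therefore at most half the $L^1$ distance between the law of the triple and its shift. That distance is at most

$$\frac{\pi}{\lambda\ell_k}\Big(1+\frac{1-t}{t}+\frac{L}{t\sigma}\Big)=\frac{\pi(1+L/\sigma)}{\lambda t\ell_k}.$$

(ii) Use the same product with $\sigma=\infty$, and write $r=r_t$. At time $1-t$, each factor is at most $2/(\lambda(1-t)\ell)\le t$. At time $t$, it equals

$$\frac1{4r\ell^2}\int\Big|\int_{[u-r\ell,\,u+r\ell]\cap[-\ell,\ell]}e^{\mathrm i\lambda y}\,dy\Big|\,du .$$

For $|u|\le(1-r)\ell$, the inner interval consists of exactly four periods, so the inner integral vanishes. The other contributing $u$ have measure $4r\ell$, and there the inner integral is at most $2/\lambda$ in modulus. The factor is thus at most $2/(\lambda\ell)\le t$. This proves the claims about frames.

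At the midpoint the null current is zero, so

$$\|j_{1/2}\|_1\le\mathbb E_0\big|\mathbb E_0[e^{\mathrm i\lambda e_1\cdot x_0}(x_1-x_0)\mid x_{1/2}]\big| .$$

Expand $x_1-x_0$ using (3). Each summand leaves at least $m-1$ blocks untouched, which gives the bound $2L\cdot2^{1-m}$. ∎

*Proof of Theorem 3.2.* Assume $L=1$, and take $C_1=64C_0$.

(i) Put

$$\lambda=\min\bigg\{\frac{\log(1/\varepsilon)}{C_1t\log(1/t)},\ \frac{\sqrt{\log(1/\varepsilon)}}{12\gamma_t}\bigg\}.$$

We show that $\overline W_1\le C/\lambda$, which is trivial if $\lambda<1$. For $|\xi|\le4\lambda$, we have $|D_t(\xi)|\le\varepsilon e^{2\gamma_t^2|\xi|^2}\le\varepsilon^{3/4}$. Each of $t^{-C_0}$, $t^{-C_0t\lambda}$ and $b_t^{-1/2}$ is at most $\varepsilon^{-1/64}$. Lemma 3.4 therefore gives $|\widehat f|\le\varepsilon^{1/8}$ on $|\xi|\le\lambda$.

Project onto a line. After subtracting a constant, a 1-Lipschitz function on $[-1,1]$ extends to a 1-Lipschitz function supported in $[-2,2]$. Convolve it with a probability density whose spectrum lies in $[-\lambda,\lambda]$ and whose first absolute moment is $C/\lambda$. This changes it uniformly by at most $C/\lambda$. By Parseval's identity, the smoothed function integrates against $f$ to at most $C\lambda\varepsilon^{1/8}$. Since $\lambda\le\varepsilon^{-1/64}\log(1/\varepsilon)$, this is also at most $C/\lambda$.

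(ii) Use Lemma 3.5(ii) with $y_*=0$, $a=1$, $m=\lceil\log(4/\varepsilon)/\log(1/t)\rceil$ and $\ell=1/m$. Since $|\widehat g(2\lambda e_1)|\le1/(2\lambda\ell)\le1/2$, the function $\sin(\lambda e_1\cdot x)$ integrates against $f$ to at least $1/4$. Hence $\|f\|_1\ge1/4$ and $\overline W_1\ge1/(4\lambda)\ge t/(16\pi m)$. Finally, $m\le C\log(1/\varepsilon)/\log(1/t)$. ∎

## 4 Power Guarantees

In this section, constants and the starting sample size may depend on $d,s,L,M,R,\kappa,\delta$ and $\sigma$. They depend on the design only where stated, so the design may vary with $n$.

### 4.1 The Minimax Rate of a Design

Put $p=2s+d/2$, and define

$$\mathcal I_n(h)=h\int_h^\infty\frac{\log(1+nh^pF(t))}{t^2}\,dt=\int_1^\infty\frac{\log(1+nh^pF(hu))}{u^2}\,du . \tag{4}$$

This function increases continuously from zero to infinity. The *resolution* $h_n$ is the solution of $\mathcal I_n(h_n)=1$. Since $\min\{1,2h\}\log(1+nh^p)\le\mathcal I_n(h)\le nh^p$, for large $n$ every design satisfies

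$$n^{-1/p}\le h_n\le1/\log n . \tag{5}$$

Call a design *regular*, with constant $c_F\in(0,1/4]$, if $\tau$ has a density $F'$ and

$$tF'(t)\ge c_FF(t)\ \text{ on }(0,\tfrac12),\qquad F(\tfrac12-c_F)\ge c_F .$$

Every fixed design whose density is nondecreasing on $(0,1/2)$ is regular, as is every symmetric beta law.

**Theorem 4.1 (Minimax rate of a design).** *For all sufficiently large $n$, the following hold.*

(i) *For every design and every latent noise, $\omega_n^*\ge c\,h_n^s$.*

(ii) *For a regular design and $z=0$, $\omega_n^*\le C\,h_n^s$. The test ignores the velocity labels and has level $\kappa$ at every sample size. Here $C$ and the starting sample size also depend on $c_F$.*

**Proof idea:** An observation at time $t$ loses frequency $1/h$ once the data contain enough uniform summands of width about $h/t$. Hiding this frequency from all observations near time $t$ takes about $\log(1+nh^pF(t))$ such summands. Their total width is of order (4), and it must fit inside $B_L$. When it does not fit, we reweight the observed times so as to extrapolate the reflection defect to $t=0$. The weights come from an outer function whose size is governed by the same integral.

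**Corollary 4.2 (The endpoint scaling is necessary).** *Let $z=0$. A sequence of designs $F_n$ attains the rate $n^{-2s/(4s+d)}$ if and only if there are $c,C>0$ with $F_n(Cn^{-2/(4s+d)})\ge c$ for all large $n$.*

**Corollary 4.3 (Unlimited training data).** *Allow a path test to depend in any way on independent training data of any size, provided that it has level $\kappa$ conditionally on those data. Theorem 4.1(i) remains true with $p=2s$ in (4).*

### 4.2 Proof of the Lower Bound

**Setting:** Choose $L_0\in(0,L/5]$ with $M_*:=1/|B_{L-2L_0}|<M$. In (3), let the law of $y_*$ be the uniform law on $B_{L-2L_0}$ convolved with the standard mollifier of radius $L_0$. Require $\sum_k\ell_k\le L_0$. Then $g$ is an even, log-concave density on $B_L$. It is bounded by $M_*$ and equals $M_*$ on a fixed cube $\mathsf C\subset B_{L_0}$. Its derivatives are bounded independently of the $\ell_k$.

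We take $\rho_1=g$ and $\rho_0=(1+\psi)g$, where $\psi$ is odd and, for some $\lambda\ge1$,

$$\|\psi\|_{L^2(\mathsf C)}\ge ca,\qquad\|\partial^\alpha\psi\|_{L^2(B_L)}\le C_\alpha a\lambda^{|\alpha|},\qquad\|\psi\|_\infty\le\min\{1,M/M_*-1\}. \tag{6}$$

The Leibniz rule and interpolation give $\|g\psi\|_{H^s}\le Ca\lambda^s$. When $a$ is a small multiple of $\lambda^{-s}$, the pair therefore lies in $\mathcal C_s$ and has $\omega\ge c\lambda^{-s}$. For large $\lambda$, this applies in particular to $\psi=a\sin(\lambda e_1\cdot x)$.

*Proof of Theorem 4.1(i).* *Step 1: choose the summands.* Write $h=h_n$ and $N_j=nh^pF(2^jh)$. By (4) and monotonicity,

$$N_0\le e-1,\qquad\sum_{j\ge0}2^{-j}\log(1+N_j)\le2 .$$

Put $A=10e^2C_\sigma/L_0$ and $\lambda=A/h$. For each $j\ge1$ with $2^{j-1}h<1/2$, include

$$m_j=j+\lceil\log(1+N_j)\rceil$$

summands of half-width $e^2C_\sigma2^{1-j}/A$. Their half-widths add up to at most $L_0$. For $t>2^{j-1}h$, the product in Lemma 3.5(i) satisfies $Q(t)\le e^{-2m_j}$. Since $Q(T)\le Q(\tau)$,

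$$nh^p\,\mathbb E\sqrt{Q(T)}\le N_0+\sum_{j\ge1}N_je^{-m_j}\le3 . \tag{7}$$

*Step 2: choose the alternatives.* Let $\xi_1,\dots,\xi_K$ be the Fourier frequencies of the cube $\mathsf C$ with $\xi\cdot e_1\ge\lambda$ and $|\xi|\le2\lambda$. By (5), $K\asymp h^{-d}$. For $\theta\in\{-1,1\}^K$, put

$$\psi_\theta(x)=\frac a{\sqrt K}\sum_k\theta_k\sin(\xi_k\cdot x),\qquad a=c_1h^s,$$

where $c_1>0$ is small. Orthogonality on $\mathsf C$ and periodicity give the first two conditions in (6).

Let $\Theta$ be the set of signs that satisfy the third condition. For uniform signs, Hoeffding's inequality bounds the probability of exceeding half the allowed value at a given point by $2e^{-c/a^2}$. The Lipschitz constant of $\psi_\theta$ is polynomial in $1/h$. A union bound over a net, together with (5), gives $\mathbb P(\Theta)\to1$ uniformly over designs.

*Step 3: bound the second moment.* The likelihood ratio of one observation is $1+\mathbb E_0[\psi_\theta(x_0)\mid T,O_T]$. Let $G_t$ be the Gram matrix of the variables $\mathbb E_0[\sin(\xi_k\cdot x_0)\mid O_t]$. Conditional expectation contracts $L^2$, so $\|G_t\|_{\rm op}\le C$. The variables are bounded by one, so Lemma 3.5(i) gives $\operatorname{tr}G_t\le KQ(t)$. Hence $\|G_t\|_{\rm HS}\le C\sqrt{KQ(t)}$. By (7), the matrix $\Gamma=(na^2/K)\,\mathbb EG_T$ satisfies

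$$\|\Gamma\|_{\rm HS}\le Ca^2K^{-1/2}h^{-p}\le Cc_1^2 .$$

For $\theta,\theta'\in\Theta$, the likelihood ratios of the whole sample satisfy

$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=(1+\theta^\top\Gamma\theta'/n)^n\le e^{\theta^\top\Gamma\theta'}.$$

The inequality $\cosh u\le e^{u^2/2}$ lets us replace each uniform sign vector by a standard Gaussian vector. For small $c_1$, this gives

$$\mathbb Ee^{\theta^\top\Gamma\theta'}\le\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_{\rm HS}^2}.$$

The average $\bar{\mathcal L}$ over $\Theta$ thus has $\mathbb E_0\bar{\mathcal L}^2\le\mathbb P(\Theta)^{-2}e^{Cc_1^4}$. For small $c_1$ and large $n$, the mixture is at total variation distance less than $1-\kappa-\delta$ from the null. Every level-$\kappa$ test then has type II error greater than $\delta$ at some $\theta\in\Theta$. ∎

*Proof of Corollary 4.3.* Repeat Step 1 with $p=2s$, and use the single alternative $\psi=a\sin(\lambda e_1\cdot x)$. By (7), $\mathbb E_0\mathcal L^2\le\exp(na^2\mathbb EQ(T))\le e^{3c_1^2}$. This bounds the power of every level-$\kappa$ test against that alternative, so it applies conditionally on the training data. ∎

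### 4.3 Proof of the Upper Bound

Let $\|\phi\|_\lambda^2=(2\pi)^{-d}\int_{|\xi|\le\lambda}|\phi|^2$, with real inner product $\langle\cdot,\cdot\rangle$. Put $\eta_0=1/(4+4\sqrt{M|B_L|})$.

**Lemma 4.4 (A weighted reflection test).** *Let $z=0$, $n\ge2$ and $\lambda\ge1$. Let $k$ be a complex weight with $k(1/2)=0$ and $0<V:=\mathbb E|k(\tau)|^2<\infty$. There is a level-$\kappa$ test, based only on times and positions, whose type II error is at most $\delta$ at every pair in $\mathcal C_s$ with*

$$\big\|\mathbb E[k(\tau)D_\tau]\big\|_\lambda^2\ge CV\lambda^{d/2}/n . \tag{8}$$

*Suppose in addition that*

$$\big|\mathbb E[k(\tau)e^{-\mathrm iyr_\tau}]-1\big|\le\eta_0\qquad\text{for all real }|y|\le L\lambda . \tag{9}$$

*Then (8) holds whenever $\omega^2\ge C'(\lambda^{-2s}+V\lambda^{d/2}/n)$.*

*Proof.* Define

$$\Phi_i(\xi)=2\operatorname{sign}(\tfrac12-T_i)\,k(\tau_i)\exp\Big(-\frac{\mathrm i\,\xi\cdot x^{(i)}_{T_i}}{1-\tau_i}\Big),$$

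and reject when

$$\sum_{i\ne j}\langle\Phi_i,\Phi_j\rangle>\Big(\frac2\kappa\sum_{i\ne j}\langle\Phi_i,\Phi_j\rangle^2\Big)^{1/2}.$$

Under $\mathcal H_0$, given the positions and the $\tau_i$, the nonzero signs are independent and uniform. Conditional Chebyshev's inequality gives the level.

In general, $\mathbb E\Phi_i=\bar D:=\mathbb E[k(\tau)D_\tau]$. Given $T$, the density of $x_T/(1-\tau)$ is at most $M$. Plancherel's identity then gives $\mathbb E\langle\Phi_1,\phi\rangle^2\le4MV\|\phi\|_\lambda^2$. Since $\mathbb E\|\Phi_2\|_\lambda^2\le CV\lambda^d$, we get $\mathbb E\langle\Phi_1,\Phi_2\rangle^2\le CV^2\lambda^d$.

Divide both sides of the rejection rule by $n(n-1)$. The left side has mean $\|\bar D\|_\lambda^2$ and variance at most $C(V\|\bar D\|_\lambda^2/n+V^2\lambda^d/n^2)$. The right side has second moment at most $CV^2\lambda^d/n^2$. Chebyshev's inequality proves the first claim.

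Now assume (9) and let $|\xi|\le\lambda$. Since $\int\rho_1=1$ and $\int f=0$,

$$|\mathbb E[k(\tau)\widehat\rho_1(r_\tau\xi)]-1|\le\eta_0,\qquad|\mathbb E[k(\tau)\widehat f(r_\tau\xi)]|\le\eta_0\|f\|_1 .$$

By (2), $\|\bar D-\widehat f\|_\lambda\le\eta_0(\omega+\sqrt M\|f\|_1)\le\omega/4$. Also $\|\widehat f\|_\lambda\ge\omega-R\lambda^{-s}$. Thus $\|\bar D\|_\lambda\ge\omega/2$ once $\omega\ge4R\lambda^{-s}$. ∎

*Proof of Theorem 4.1(ii).* *Step 1: enlarge the resolution.* Let $h=Ah_n$ with $A\ge1$. Split the second integral in (4), evaluated at $h_n$, at $u=A$. If the part over $u\ge A$ is at least $1/2$, then $\mathcal I_n(h)\ge A/2$. Otherwise $nh_n^pF(Ah_n)\ge1/2$, and then $\mathcal I_n(h)\ge\log(1+A^p/2)$.

A sufficiently large constant $A$ therefore makes $\mathcal I_n(h)$ as large as we wish. By (5), $h\le1/4$ for large $n$. Put $\lambda=1/h$ and $N=nh^p$.

*Step 2: construct the weight.* Let $w$ be the density of $r_\tau$, extended by zero to $\mathbb R$. Put $y_0=h\min\{1,\eta_0/(4L)\}$ and

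$$P(r)=\frac{y_0}{\pi(r^2+y_0^2)},\qquad\Omega=1+\frac{Nw}{P},\qquad\Xi=\frac12\int P\log\Omega .$$

Here $P$ is the density of harmonic measure at $\mathrm iy_0$ in the upper half-plane. We have $\Omega\ge1$ and $\int P\Omega=1+N$. Hence there is an outer function $U$ with $|U|^2=\Omega$ on $\mathbb R$ and $|U(\mathrm iy_0)|=e^\Xi$. Transplanted to the disc, it belongs to the Hardy space $H^2$ (Garnett, 2007, Chapter II). Therefore

$$\int\phi\,UP=\phi(\mathrm iy_0)U(\mathrm iy_0)$$

for every bounded holomorphic $\phi$. Regarding $k$ as a function of $r=r_\tau$, define

$$k(r)=\frac{N\,e^{\mathrm iL\lambda r}\,U(r)}{U(\mathrm iy_0)\,\Omega(r)} .$$

Since $Nw/\Omega=P(1-1/\Omega)\le P$, we have $V=\int|k|^2w\le N$.

For $|y|\le L\lambda$, the function $\phi(r)=e^{\mathrm i(L\lambda-y)r}$ is bounded by one in the upper half-plane, and

$$\int k(r)e^{-\mathrm iyr}w(r)\,dr=\phi(\mathrm iy_0)-\int\frac{\phi\,UP}{U(\mathrm iy_0)\,\Omega}.$$

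The first term is within $2L\lambda y_0\le\eta_0/2$ of one. The second has modulus at most $e^{-\Xi}$. So (9) holds if $\Xi$ is large.

*Step 3: compare $\Xi$ with (4).* Let $r=r_t$ with $t\in[h,1/2)$. Regularity gives $rw(r)=t(1-t)F'(t)\ge c_FF(t)/2$. Since $rP(r)\le1/(2\pi)$,

$$\log\Omega(r)\ge\log(1+c_FNF(t))\ge c_F\log(1+NF(t)).$$

Also $P(r)\ge y_0/(2\pi r^2)$ and $dr/r^2=dt/t^2$. Hence

$$\Xi\ge c\,h\int_h^{1/2}\frac{\log(1+NF(t))}{t^2}\,dt .$$

The missing integral over $t\ge1/2$ equals $2\log(1+N)$, while the interval $[1/2-c_F,1/2]$ already contributes at least $4c_F^2\log(1+N)$. Thus $\Xi\ge c\,\mathcal I_n(h)$, and (9) holds for a large constant $A$.

Lemma 4.4 now gives power whenever $\omega^2\ge C'(h^{2s}+Nh^{-d/2}/n)=2C'h^{2s}$. ∎

*Proof of Corollary 4.2.* If the classical rate is attained, Theorem 4.1(i) gives $nh_n^p\le A$ for a constant $A\ge1$. Splitting (4) at $u=2A$ gives $1\le AF_n(2Ah_n)+1/2$, which is the stated condition.

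Conversely, put $t=Cn^{-1/p}$. Apply Lemma 4.4 with $k=\mathbf 1\{\tau\le t\}/F_n(t)$ and $\lambda=\eta_0/(2Lt)$. Condition (9) holds because $r_t\le2t$, and $V\le1/c$. ∎

### 4.4 A Single Pair of Mirrored Times

A design on two times is not regular, and its rate differs from (4). The resonance in Lemma 3.5(ii) costs an extra factor $\log(1/t)$ in resolution.

**Theorem 4.5 (Minimax rate at time $t$).** *Let $T$ be uniform on $\{t,1-t\}$, with $\sigma=\infty$ and $z=0$. Uniformly in $t\in(0,1/3]$,*

$$\omega_n^*\asymp n^{-2s/(4s+d)}+\Big(\frac{t\log(1/t)}{\log n}\Big)^s .$$

*The lower bound holds for every latent noise.*

*Proof.* *Lower bound.* The first term follows from Theorem 4.1(i) and (5). It dominates when $t<n^{-2}$, because $p>1/2$. For $t\ge n^{-2}$, use Lemma 3.5(ii) in the setting of Section 4.2, with $m=\lceil2\log n/\log(1/t)\rceil$ and $\ell=L_0/m$. Then $\lambda\asymp\log n/(t\log(1/t))$, and the pair has $\omega\ge c\lambda^{-s}$. The law of the whole sample is within $nt^m\le1/n$ of its null law.

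*Upper bound.* Use Lemma 4.4 with $k(t)=1$, and let $\beta>0$ be a small constant.

Suppose first that $t<n^{-\beta}$, and take $\lambda=\min\{n^{1/p},\eta_0/(2Lt)\}$. Then (9) holds, and the test detects $\omega\ge C(n^{-1/p}+t)^s$. This suffices because $\log(1/t)>\beta\log n$.

If $t\ge n^{-\beta}$, take $\lambda=\beta\log n/(t\log(1/t))$, so that $\beta\log n\le\lambda\le n^{2\beta}$. When $\omega\ge2R\lambda^{-s}$, we have $\sup_{|\xi|\le\lambda}|\widehat f|\ge c\lambda^{-s-d/2}$. Lemma 3.4 then gives

$$\sup_{|\xi|\le4\lambda}|D_t|\ge cn^{-C_2\beta},$$

with $C_2$ independent of $\beta$. The function $D_t$ is $4L$-Lipschitz, so $\|D_t\|_{5\lambda}^2\ge cn^{-(d+2)C_2\beta}$. For small $\beta$ and large $n$, this is (8) with cutoff $5\lambda$. ∎

### 4.5 Learned Midpoint Tests

A *midpoint witness test* learns a measurable field $u\colon\mathbb R^d\to\mathbb R^d$ from independent training data. On $n$ held-out pairs, it computes

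$$Y_i=u(x^{(i)}_{1/2})\cdot(x_1^{(i)}-x_0^{(i)}),$$

using exact labels. It calibrates $\sum_iY_i$ by exchanging endpoints within pairs, which flips the signs of the $Y_i$. Its p-value is

$$\widehat p=2^{-n}\,\#\Big\{I\subseteq\{1,\dots,n\}\colon\sum_{i\in I}Y_i\le0\Big\}.$$

**Theorem 4.6 (The midpoint rate).**

(i) *There are pairs in $\mathcal C_s$ with $\omega\ge c(\log n)^{-s}$ at which $\mathbb P(\widehat p\le\kappa)\le\kappa+o(1)$, uniformly over all witnesses and all latent noises.*

(ii) *For $z=0$, there is a witness learned from $n$ training pairs whose power tends to one, uniformly over pairs in $\mathcal C_s$ with $\omega\ge C(\log n)^{-s}$.*

*Proof.* (i) Use Lemma 3.5(ii) in the setting of Section 4.2, with $t=1/2$, $m=\lceil5\log_2n\rceil$ and $\ell=L_0/m$. Then $a\asymp\omega\asymp(\log n)^{-s}$. Put $S=x_0+x_1$ and $v(S)=\mathbb E[x_1-x_0\mid S]$, so that $\mathbb E|v(S)|\le4Ln^{-5}$. The density of $S$ is at most $2\,g*g$. With probability at least $1-C/n$, every held-out pair therefore satisfies

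$$|v(S_i)|\le n^{-3},\qquad(g*g)(S_i)\ge n^{-2}.$$

Condition on such $S_i$, on the latent variables and on the witness.

Let $P_i$ be the conditional law of $Y_i$. Let $P_i^0$ be its conditional law under $(g,g)$, with variance $\sigma_i^2$. The law $P_i^0$ is symmetric and log-concave. Under $(g,g)$, the conditional density of $x_0^{(i)}$ is at most $M^2n^2$ and is supported in $B_L$. Each unit projection thus has standard deviation at least $cn^{-2}$. It follows that $|\mathbb EY_i|\le C\sigma_i/n$.

For $a\le1/3$, the ratio $dP_i/dP_i^0$ lies in $[1-2a,1+3a]$. Hence $P_i=(1-2a)P_i^0+2aP_i'$ for a law $P_i'\le\frac52P_i^0$. Draw $Y_i^0\sim P_i^0$. Set $Y_i=Y_i^0$ with probability $1-2a$, and otherwise draw $Y_i$ independently from $P_i'$. For a subset $I$, put $\sigma_I^2=\sum_{i\in I}\sigma_i^2$. Then, for large $n$,

$$\mathbb E\Big(\sum_{i\in I}(Y_i-Y_i^0)\Big)^2\le(7a+C/n)\,\sigma_I^2\le8a\,\sigma_I^2 .$$

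If $\sigma_I=0$, both sums vanish. Otherwise $\sum_{i\in I}Y_i^0$ is log-concave, so its density is at most $1/\sigma_I$ (Lovász and Vempala, 2007, Lemma 5.5). Splitting at the threshold $a^{1/3}\sigma_I$ shows that the two sums have different signs with probability at most $10a^{1/3}$.

Let $\widehat p^{\,0}$ be the p-value of the $Y_i^0$. It is valid because these variables are independent and symmetric. Averaging over $I$ gives $\mathbb E|\widehat p-\widehat p^{\,0}|\le10a^{1/3}$. Markov's inequality then gives

$$\mathbb P(\widehat p\le\kappa)\le\kappa+11a^{1/6}+C/n .$$

(ii) Take $\lambda=\beta\log n$ with $\beta$ small. If $\omega\ge2R\lambda^{-s}$, Lemma 3.4 gives $\sup_{|\xi|\le4\lambda}|D_{1/2}|\ge n^{-1/8}$ for large $n$.

Consider the witnesses $\pm e_j\cos(2\xi\cdot x)$ and $\pm e_j\sin(2\xi\cdot x)$, with $\xi$ in a $1/n$-net of $B_{4\lambda}$. There are polynomially many of them. Since $D_{1/2}$ is $4L$-Lipschitz, one has mean score at least $cn^{-1/8}$.

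Select the witness with the largest training mean. By Hoeffding's inequality and a union bound, its held-out scores satisfy $\sum_iY_i\ge n^{3/4}$ with probability tending to one. Since $|Y_i|\le2L$, Hoeffding's inequality for the sign flips then gives $\widehat p\le e^{-\sqrt n/(8L^2)}$. ∎

## 5 Examples

The table gives the minimax separation for fixed designs with $z=0$. No latent noise improves any entry.

| Law of the time $T$ | Separation rate |
|---|---|
| Endpoints only | $n^{-2s/(4s+d)}$ |
| $\mathrm{Beta}(b,b)$ | $n^{-2s/(4s+d+2b)}$ |
| Uniform on $[0,1]$ | $n^{-2s/(4s+d+2)}$ |
| Standard logit-normal | $\exp\{-(s+o(1))\sqrt{2\log n}\}$ |
| Uniform on $[t_0,1-t_0]$, $0<t_0<1/2$ | $(\log n)^{-s}$ |
| Midpoint, learned witness | $(\log n)^{-s}$ |

**Beta laws:** Here $F(t)\asymp t^b$ on $[0,1/2]$, so (4) equals one when $nh^{p+b}\asymp1$. Sampling the time uniformly therefore costs as much as two extra dimensions.

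**Logit-normal times:** This law is used to train large rectified flows (Esser et al., 2024). It has $\log F(t)\sim-\frac12\log^2(1/t)$. Define $t_n$ by $F(t_n)=1/n$, so that $\log(1/t_n)\sim\sqrt{2\log n}$. For $h\le t_n$, we have $\mathcal I_n(h)\le h^p+(h/t_n)\log(1+n)$. For $h=t_n^{1-\eta}$ with fixed $\eta\in(0,1)$, we have $nh^pF(h)\to\infty$. Hence $\log(1/h_n)\sim\sqrt{2\log n}$. This calculation does not depend on $p$, so by Corollary 4.3 unlimited training data do not improve the entry.

**Random times can beat the outermost time:** Let $T$ be uniform on $[t,1-t]$, with $n^{-1/(2p+2)}\le t\le1/3$. Then (4) gives $h_n\asymp t/\log n$. By Theorem 4.5, using only the positions at $t$ and $1-t$ gives resolution $t\log(1/t)/\log n$. The first design moves every observation further from the endpoints, yet it gains a factor $\log(1/t)$, because no alternative can resonate with all of its times.

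## 6 Related Work

**Reflection and midpoint criteria:** EFS is the closest work. The reflected comparison and the class $\mathcal C_s$ are taken from it. For a single time near an endpoint, the last step of Lemma 4.4 is essentially its signal bound. For the midpoint methods of Shlenskii et al. (2026) and Wang et al. (2026), we follow the account in Section 6 of EFS. Theorem 3.1(ii) shows that the criterion needs a hypothesis beyond those quoted there. It does not contradict versions that assume bounded support or nonvanishing characteristic functions. We know of no earlier stability modulus or separation rate for interior times.

**Characteristic functions:** Distinct laws whose characteristic functions agree on an interval are classical (Feller, 1971, Section XV.2a). Ratio arguments like the one in Theorem 3.1(i) appear in Kotlarski (1967), and Evdokimov and White (2012) study the role of zeros. The products of sinc functions are those of Ingham (1934). Lemma 3.3 is a variant of the classical minimum-modulus estimates (Levin, 1996). The weight in Section 4.3 uses the outer-function idea behind Carleman's extrapolation formula and Szegő–Krein prediction theory.

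**Minimax testing and deconvolution:** The mixture method and the classical rate go back to Ingster (1993). Kim et al. (2022) and Schrab et al. (2023) attain that rate with finite-sample level. Logarithmic rates are familiar when the noise is known and very smooth (Fan, 1991; Butucea, 2007). Related work treats compactly supported signals (Meister, 2007), noise levels that vary between observations (Delaigle and Meister, 2008), and unknown noise (Gassiat et al., 2022). Extrapolating to zero contamination is the idea of SIMEX (Cook and Stefanski, 1994). Polyanskiy et al. (2017) obtain minimax rates from complex-analytic extremal problems. Our setting differs because each unknown distribution acts as the noise for the other, so the least favourable noise depends on the design.

## 7 Discussion

For data with light tails, the interior of an interpolant decides whether its endpoints agree. In the worst case it does so only at logarithmic resolution. Polynomial rates require times that approach the endpoints, and (4) measures how many are needed at each distance. The loss comes from blending the two samples, and changing the latent noise cannot repair it.

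**Limitations and open questions:** The statistical lower bounds concern tests that use each held-out pair once. The statistic of EFS reuses every observation across all $n^2$ cross pairs. Theorem 3.2 applies to its population target, but we prove no lower bound on the power of that statistic itself.

Our rates are worst-case rates, and particular data distributions may be easier. The test in Theorem 4.1(ii) uses $s$, $L$ and $M$, and we have not studied adaptation. We have also not found the exact constant in Theorem 3.2, or a single formula covering both regular and atomic designs.

## References

- M. S. Albergo, N. M. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR* 26, 2025.
- C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 2007.
- J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89, 1994.
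- A. Delaigle and A. Meister. Density estimation with heteroscedastic error. *Bernoulli* 14, 2008.
- E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.
- P. Esser et al. Scaling rectified flow transformers for high-resolution image synthesis. *ICML*, 2024.
- K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory* 28, 2012.
- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.
- É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.
- A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
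- Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives. *Math. Methods Statist.* 2, 1993.
- I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.* 50, 2022.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.
- B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
- A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 2007.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *JMLR* 24, 2023.
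- Shlenskii et al. Work on midpoint divergences for one-step generators, 2026; as cited in EFS.
- Wang et al. Work on zero-flow two-sample testing, 2026; as cited in EFS.
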